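\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\def\R{\mathbb{R}}
\def\B{\mathbf{B}}
\def\Y{\mathbf{Y}}
\def\P{\mathbf{P}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\va{\mathbf{a}}
\def\ve{\mathbf{e}}
\def\vu{\mathbf{u}}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\cost}{cost}
\newcommand{\Chk}{\mathrm{Check}}
\newcommand{\Load}{\mathrm{Load}}

\title[Limits of sparsity in semi-infinite optimization]{The limits of sparsity in semi-infinite polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lasserre's method for the problem
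\[f^*:=\min_{\x\in[0,1]^n}\{f(\x):g(\x,\y)\leq0,\ \forall\y\in[0,1]^p\}\]
replaces the constraint with an $L_1$-optimal polynomial majorant, and he suggested sparsity as a way to reach large instances. We study how much sparsity can give. Let $f,g$ have bounded degree and coefficient $\ell_1$-norm at most $1$. Suppose that they have a clique tree with bounded clique size, overlap and branching, in which adjacent cliques share at most $w$ of the variables $\y$.

First, even for $w=1$ and quadratic $g$, accuracy $\epsilon$ can require a space of majorants whose dimension is doubly exponential in $\epsilon^{-1/2}$, whichever polynomial space and absolutely continuous reference measure are fixed in advance. Second, a discretization method finds an $\epsilon$-feasible, $\epsilon$-optimal point in time $\exp(O(\epsilon^{-w/2}\log(1/\epsilon)))$ times a polynomial in the input length. Third, and this is our main result, under the Exponential Time Hypothesis no algorithm improves the exponent $w/2$, even for quadratic $g$ and cliques of at most $3w+10$ variables. If there are $N$ cliques and the nonconstant coefficients of $g$ are at most $1/N$ in absolute value, the optimal exponent under the same hypothesis is $w/(w+2)$.
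\end{abstract}

\maketitle

\section{Introduction}

Let $\B=[0,1]^n$ and $\Y=[0,1]^p$. Two polynomials $f,g$ define the semi-infinite program
\begin{equation}\label{P}
\P:\quad f^*:=\min_{\x\in\B}\{f(\x):\Phi(\x)\leq0\},\qquad \Phi(\x):=\max_{\y\in\Y}g(\x,\y).
\end{equation}
The method of Lasserre \cite{sip}, which applies to more general sets, treats $\P$ without discretizing $\Y$. A ``joint+marginal'' semidefinite program \cite{param} gives a polynomial $\Phi_d\geq\Phi$ of degree at most $2d$, and $f$ is then minimized subject to $\Phi_d\leq\epsilon$. The conclusion of \cite{sip} points to the sparse relaxations of \cite{sparse,waki} as a way of going beyond problems of moderate size.

Without the quantifier, sparsity is very effective. At bounded treewidth, Bienstock and Mu\~noz \cite{bm} approximate a polynomial program by a linear program of size linear in $n$ and polynomial in $1/\epsilon$. Their tolerance $\epsilon$ is relative to the $\ell_1$-norm of the coefficients, and so is ours. Sparse semidefinite hierarchies also converge at polynomial rates \cite{kmr}. Some tolerance is needed, since exact box-constrained quadratic programming is NP-hard at treewidth two \cite{dk}.

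With the quantifier, the closest results that we know concern the exact solution of discrete problems. Quantified constraints over unbounded domains remain hard on acyclic structures \cite{ggs}. Under the Exponential Time Hypothesis (ETH), $\exists\forall$-satisfiability needs time doubly exponential in the treewidth \cite{lm}. These results do not determine the cost of accuracy $\epsilon$ in $\P$. In a direct translation, each of $m$ constraints receives a share of about $1/m$ of the norm of $g$. Only about $1/\epsilon$ constraints can then be encoded, so one cannot get past $\exp(O(1/\epsilon))$ in this way, however large the cliques are.

\subsection*{Contribution}
We work with the sparse instances of Definition \ref{defsparse}, in which adjacent cliques share at most $w$ of the variables $\y$. An instance with $N$ cliques is \emph{balanced} if the nonconstant coefficients of $g$ are at most $1/N$ in absolute value. Put
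\begin{equation}\label{alpha}
\alpha:=\frac w2\quad\text{(general case)},\qquad \alpha:=\frac{w}{w+2}\quad\text{(balanced case)}.
\end{equation}
\begin{itemize}
\item For $w=1$ and quadratic $g$, a joint+marginal scheme whose reference density and space of majorants are fixed in advance can need a space of dimension $\exp(\exp(\Omega(\epsilon^{-1/2})))$, and $\exp(\Omega(1/\epsilon))$ in the balanced case (Theorem \ref{thjm}). Below that size it returns a constant. This is unconditional.
\item Under ETH, once cliques of $3w+10$ variables are allowed, no algorithm runs in time $\exp(O(\epsilon^{-\beta}))$ times a polynomial in the input length, for any $\beta<\alpha$ (Theorem \ref{thlow}).
\item Discretization and dynamic programming attain the exponent $\alpha$, with an extra factor $\log(1/\epsilon)$ inside the exponential (Theorem \ref{thup}).
\end{itemize}

The main step is a way to store $m$ bits in the decision variables so that misreading any one of them changes a share $m^{-\eta}$ of the constraint, with $\eta>0$ arbitrarily small, apart from the precision needed to hold an address in $w$ real numbers. It adapts the sum-check protocol \cite{lfkn}, in Meir's form for tensor codes \cite{meir}. Here $\y$ is the prover, and the random choices of the verifier become weights on the clique tree.

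\section{Notation, definitions and preliminary results}

We call the $x_i$ \emph{decision variables} and the $y_j$ \emph{index variables}. For a polynomial $q$, let $\Vert q\Vert_1$ be the sum of the absolute values of its coefficients. The box $[-1,1]^n$ of \cite{sip} differs from $\B$ by an affine change of variables, which at bounded degree changes this norm by a bounded factor.

\subsection*{Clique trees}
A \emph{clique tree} for $\P$ is a rooted tree with $N$ nodes, in which each node $t$ carries a set $I_t$ of variables. Every monomial of $f$ and $g$ must have all its variables in one clique $I_t$, and the cliques containing any given variable must form a nonempty subtree. This is the running intersection property of \cite{sparse}. The \emph{separator} $S_t$ is the intersection of $I_t$ with the clique of the parent of $t$. It is empty at the root.

\begin{defn}[Sparse instance]\label{defsparse}
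Let $w,\kappa\geq1$ be integers. An instance of $\P$, given with a clique tree, is \emph{$(w,\kappa)$-sparse} if:
\begin{itemize}
\item $f$ and $g$ have degree at most $\kappa$, and $\Vert f\Vert_1,\Vert g\Vert_1\leq1$;
\item each clique has at most $\kappa$ variables and at most $\kappa$ children, and each variable lies in at most $\kappa$ cliques;
\item each separator contains at most $w$ index variables.
\end{itemize}
It is \emph{balanced} if, in addition, every nonconstant monomial of $g$ has a coefficient of absolute value at most $1/N$. When only $g$ is specified we take $f=0$.
\end{defn}

An \emph{$\epsilon$-solution} is a point $\x\in\B$ with $\Phi(\x)\leq\epsilon$ and $f(\x)\leq f^*+\epsilon$. Algorithms are deterministic and receive rational data, and $|\P|$ is the bit length of the input. The parameters $w,\kappa$ are fixed, and constants in $O(\cdot)$ may depend on them.

\subsection*{Joint+marginal schemes}
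Let $\mu$ be a probability measure on $\B$ with a density, and let $V\subset\R[\x]$ be a finite-dimensional vector space containing the constants. Let $\mathcal C$ be a set of polynomials that are nonnegative on $\B\times\Y$. We assume that $\mathcal C$ contains every sum of squares of affine forms in which each form involves the variables of a single clique. The associated \emph{scheme} is
\begin{equation}\label{scheme}
\min_{q\in V}\ \Big\{\int_\B q\,d\mu\ :\ q-g\in\mathcal C\Big\}.
\end{equation}
Every feasible $q$ satisfies $q\geq\Phi$ on $\B$. The polynomial $\Phi_d$ of \cite{sip} solves (\ref{scheme}) with $\mu$ uniform, $V=\R[\x]_{2d}$ and $\mathcal C$ a truncated quadratic module. Sparse versions, on the given cliques or on larger ones, have the same form. The number of marginal constraints in the dual program is $\dim V$.

The next lemma is a form of the classical link between one-sided approximation and quadrature \cite{bd}.

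\begin{lemma}\label{nodes}
There is a set $Z\subset\B$ with $|Z|\leq2\dim V$ such that the only $q\in V$ with $q\geq0$ on $Z$ and $\int q\,d\mu\leq0$ is $q=0$.
\end{lemma}
\begin{proof}
If $\dim V=1$, any single point will do. Otherwise let $\varphi_1,\ldots,\varphi_k$ be a basis of $V_0:=\{q\in V:\int q\,d\mu=0\}$, and put $\varphi=(\varphi_1,\ldots,\varphi_k)$. As $\mu$ has a density, each nonzero element of $V_0$ is negative somewhere on $\B$. By separation, $0$ is an interior point of ${\rm conv}\,\varphi(\B)\subset\R^k$. By Steinitz's theorem, it is an interior point of ${\rm conv}\,\varphi(Z)$ for some $Z$ with at most $2k$ points. So each nonzero element of $V_0$ is negative somewhere on $Z$.

For $q$ as in the statement, $q-\int q\,d\mu$ belongs to $V_0$ and is nonnegative on $Z$, hence it vanishes. Thus $q$ is a constant which is both nonnegative and nonpositive.
\end{proof}

\subsection*{Two tools from complexity theory}
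ETH asserts that, for some $c>0$, satisfiability of 3-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{c\nu})$.

\begin{theorem}[\cite{ipz}]\label{eth}
Under ETH, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 13]{bgt}}]\label{insitu}
Every map $\pi:\{0,1\}^r\to\{0,1\}^r$ is a composition of $4r-3$ steps, each of which overwrites one coordinate of the current word $i$ with $F(i)$, for some $F:\{0,1\}^r\to\{0,1\}$ depending on the step.
\end{theorem}

The construction in \cite{bgt} routes a Bene\v s network and two butterfly networks. It produces the tables of the functions $F$ from that of $\pi$ in time polynomial in $2^r$.

\section{Main result}

We begin with the schemes (\ref{scheme}), for which an explicit example suffices. We then build the two ingredients of the lower bound for arbitrary algorithms, prove that bound, and give an algorithm with the same exponent.

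\subsection{A lower bound for joint+marginal schemes}

\begin{theorem}\label{thjm}
Let $h\geq2$ be an integer and $n=2^h$. Put $\gamma=1/(320h^2)$ in the general case and $\gamma=1/(640n)$ in the balanced case. There are quadratic $(1,3)$-sparse polynomials $g_\va$, $\va\in\{0,1\}^n$, with a common clique tree and balanced in the second case, such that $\Phi(\va)\leq-\gamma$ for $g=g_\va$. Whenever $\dim V<\frac12e^{n/8}$, they have the following properties.

{\rm (a)} For some $\va$, the unique optimal solution of (\ref{scheme}) is the constant $\gamma$.

{\rm (b)} This holds for every $\va$ if $\mu$ is uniform and $V$ is spanned by a set of monomials closed under taking divisors.

In particular, $\Phi_d\equiv\gamma$ for every $\va$ and all $1\leq d\leq n/100$.
\end{theorem}
\begin{proof}
Take a complete binary tree of depth $h$, with an index variable $y_v$ at each internal node $v$. Write $|v|$ for the depth of $v$ and $v',v''$ for its children. Attach an affine form $\ell_v$ to every node:
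\begin{itemize}
\item at the $i$-th leaf, $\ell_v=x_i$ if $a_i=0$ and $\ell_v=1-x_i$ if $a_i=1$;
\item at the root, $\ell_v=(1+3y_v)/4$;
\item elsewhere, $\ell_v=y_v$.
\end{itemize}
With sums taken over the internal nodes, put
\[r_v:=\ell_v-\frac{\ell_{v'}+\ell_{v''}}2,\qquad H:=\sum_v\omega_vr_v^2,\qquad s_\va(\x):=\frac1n\sum_{i=1}^n|x_i-a_i|.\]
In the general case let $\omega_v=2^{-|v|}$ and $g_\va=\gamma-H/(10h)$. In the balanced case let $\omega_v=1$ and $g_\va=\gamma-H/(10n)$.

The variables of $v,v',v''$ form a clique, and adjacent cliques share one variable. Since $\Vert r_v\Vert_1\leq3$, we have $\Vert g_\va\Vert_1\leq1$. The nonconstant coefficients of $H$ are at most $4$ in absolute value and $N=n-1$, so the second instance is balanced.

If $s_\va(\x)\geq1/4$, we can choose $\y\in\Y$ so that each $\ell_v$ is the mean of the leaves below $v$. Then $H=0$, and so
\begin{equation}\label{flat}
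s_\va(\x)\geq1/4\quad\Longrightarrow\quad\Phi(\x)=\gamma.
\end{equation}
Next, $\sum_v2^{-|v|}r_v=\ell_{\rm root}-s_\va(\x)$ by telescoping. At $\x=\va$ this is at least $1/4$, and the Cauchy--Schwarz inequality gives
\[\frac1{16}\leq H\sum_v\frac{4^{-|v|}}{\omega_v}.\]
The last sum equals $h$ in the first case and is less than $2$ in the second. In both cases $\Phi(\va)\leq-\gamma$.

(a) Let $Z$ be as in Lemma \ref{nodes}. For fixed $\x$ and uniformly random $\va$, the numbers $|x_i-a_i|\in[0,1]$ are independent with mean $1/2$. By Hoeffding's inequality, $s_\va(\x)<1/4$ has probability at most $e^{-n/8}$. As $|Z|<e^{n/8}$, some $\va$ has $s_\va\geq1/4$ on all of $Z$.

The constant $\gamma$ is feasible in (\ref{scheme}). If $q$ is feasible and $\int q\,d\mu\leq\gamma$, then $q-\gamma\geq0$ on $Z$ by (\ref{flat}). Hence $q=\gamma$ by Lemma \ref{nodes}.

(b) The reflections $x_i\mapsto1-x_i$ now preserve $\mu$ and $V$, so they map $Z$ to sets with the same property. They also preserve $\ell_1$-distances and act transitively on $\{0,1\}^n$. The argument of (a) therefore applies to every $\va$.

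Finally, if $1\leq d\leq n/100$ then $n\geq100$ and
\[\dim\R[\x]_{2d}=\binom{n+2d}{2d}\leq(51e)^{n/50}<e^{n/10}<\tfrac12e^{n/8}.\qedhere\]
\end{proof}

Take $\epsilon=\gamma/2$. The surrogate constraint $\gamma\leq\epsilon$ is infeasible although $\P$ is strictly feasible. As $n=2^{(640\epsilon)^{-1/2}}$ in the general case and $n=1/(1280\epsilon)$ in the balanced case, we get the dimension bounds stated in the introduction.

Updating the threshold, as in the algorithm of \cite{sip}, does not help, because a sublevel set of a constant is either empty or all of $\B$. If $f$ is linear with its unique minimum on $\B$ at the vertex opposite to $\va$, every threshold yields either no point or a point with $\Phi=\gamma$.

\subsection{From programs to quadratic polynomials}

The instances above are easy to solve by other means. We describe instances that are hard for every algorithm in a small discrete language.

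A \emph{program} with $R$ registers and input $\xi\in\{0,1\}^n$ is a rooted tree in which each node has at most two children. Each node $v$ other than the root carries a rational weight $\omega_v\in(0,1]$ and an instruction. A \emph{run} assigns an arbitrary word of $\{0,1\}^R$ to every node, including the root. The instruction at $v$ is a condition on the word $s$ at the parent and the word $s'$ at $v$. There are three kinds.
\begin{itemize}
\item \emph{Guess} register $j$: the words agree outside $j$.
\item \emph{Assign} register $j$: the words agree outside $j$, and $s'_j$ is a prescribed Boolean function of at most two registers of $s$. The \emph{idle} instruction $s'=s$ is a special case.
\item \emph{Test} register $j$: one has $s'=s$, and $s_j$ equals a prescribed constant or a prescribed input bit $\xi_i$.
\end{itemize}
Each input bit must occur in exactly one instruction. The cost of a run is the total weight of the instructions it violates, and $\cost(\xi)$ is the least cost of a run. For $\x\in\B$, define $\bar\x\in\{0,1\}^n$ by $\bar x_i=1$ if and only if $x_i\geq1/2$.

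\begin{lemma}\label{simul}
Let a program have $R$ registers and total weight $W\geq1$, and let $\Delta\in(0,1]$ be rational. In time polynomial in $R$ and in the size of these data, one can compute a quadratic $(w,3w+10)$-sparse polynomial $g$ and a number
\begin{equation}\label{gamma}
\gamma\geq c_w\,\frac{\Delta\,2^{-2R/w}}{R^3W},
\end{equation}
where $c_w>0$ depends only on $w$, such that:

{\rm (a)} $\Phi(\x)=\gamma$ for every $\x\in\B$ with $\cost(\bar\x)=0$;

{\rm (b)} $\Phi(\x)\leq-\gamma$ for every $\x\in\{0,1\}^n$ with $\cost(\x)\geq\Delta$.

If all weights equal $1$, then $g$ is balanced.
\end{lemma}
\begin{proof}
Let $\delta:=2^{-\lceil R/w\rceil}$. Choose distinct vectors $\ve_1,\ldots,\ve_R\in\R^w$, each equal to $2^{-t}$ times a coordinate vector for some $1\leq t\leq\lceil R/w\rceil$. The map $E(s):=\sum_js_j\ve_j$ sends words into $[0,1]^w$, and distinct words to points at $\ell_\infty$-distance at least $\delta$.

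\emph{Construction.} Give each node $v$ a vector $\vu^v$ of $w$ index variables. Fix a node $v$ with parent $v^-$, and let $J$ be the set of at most three registers named in its instruction. The instruction holds exactly when $s,s'$ agree outside $J$ and one of at most eight cases $l$ occurs. Case $l$ prescribes the restrictions $a_l,a'_l$ of $s,s'$ to $J$, which we extend by zeros. For a test of the input bit $\xi_i$, it also prescribes the value $\zeta_l$ of $\xi_i$.

Introduce index variables private to $v$: scalars $\lambda_l$ and $b_1,\ldots,b_R$, and vectors $\z^0,\ldots,\z^{R-1}\in[0,1]^w$. Put $\z^R:=0$ and consider the affine forms
\begin{gather}
1-\sum_l\lambda_l,\qquad \vu^{v^-}-\z^0-\sum_l\lambda_lE(a_l),\qquad \vu^{v}-\z^0-\sum_l\lambda_lE(a'_l),\label{f1}\\
\z^{j-1}-\z^j-1_{\{j\notin J\}}\,b_j\ve_j,\qquad j=1,\ldots,R.\label{f2}
\end{gather}
For a test of $\xi_i$, add one more index variable $\nu$ and the form
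\begin{equation}\label{f3}
2x_i-\nu-\sum_l\lambda_l\zeta_l.
\end{equation}
Let $H_v$ be the sum of the squares of all coordinates of these forms, plus $\sum_l\lambda_l(1-\lambda_l)+\sum_jb_j(1-b_j)$. Each term is nonnegative on $\B\times\Y$. With $C$ a large integer depending only on $w$, define
\[\tau:=\frac{\delta}{4R+20},\quad \gamma:=\frac{\tau^2\Delta}{2CRW},\quad H:=\sum_v\omega_vH_v,\quad g:=\gamma-\frac{H}{CRW}.\]
Then (\ref{gamma}) holds, and $\Phi\leq\gamma$ on $\B$.

\emph{Sparsity.} The variables in (\ref{f1}) and (\ref{f3}) form the main clique of $v$, which has at most $3w+10$ elements. The main clique of the root consists of $\vu^{\rm root}$. Attach the main clique of $v$ to that of $v^-$. The variables of the forms (\ref{f2}) give a path of $R$ further cliques hanging from it, the $j$-th containing $\z^{j-1},\z^j,b_j$. Every nonempty separator is a single vector $\vu^{v^-}$ or $\z^j$. Each variable lies in at most three cliques, and each clique has at most three children.

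We have $\Vert H\Vert_1=O(RW)$, so $\Vert g\Vert_1\leq1$ if $C$ is large. Each variable occurs in $O(1)$ forms, so the nonconstant coefficients of $H$ are $O(1)$. If all weights are $1$, then $N=1+(R+1)W\leq3RW$, and $g$ is balanced if $C$ is large.

(a) Take a run $(s^v)$ of cost $0$ on the input $\bar\x$, and put $\vu^v=E(s^v)$. For each instruction, let $\lambda$ be the indicator of the case that occurs, let $b=s^v$, and choose the $\z^j$ so that (\ref{f2}) vanishes. For an input test take $\nu=2x_i-\bar x_i$. All these values lie in $[0,1]$ and give $H=0$.

(b) Let $\x\in\{0,1\}^n$ and $\y\in\Y$. Define a run by choosing $s^v$ so that $E(s^v)$ is nearest to $\vu^v$ in $\ell_\infty$-distance. We claim that if $H_v<\tau^2$, then this run obeys the instruction at $v$ on the input $\x$.

Indeed, all coordinates of (\ref{f1})--(\ref{f3}) are then less than $\tau$ in absolute value. Moreover $\lambda_l$ and $b_j$ are within $2\tau^2\leq\tau$ of bits $\hat\lambda_l$ and $\hat b_j$. The first form gives $|1-\sum_l\hat\lambda_l|<9\tau<1$, so exactly one case $l$ has $\hat\lambda_l=1$. Let $s,s'$ be the words equal to $a_l,a'_l$ on $J$ and to $\hat b$ outside $J$.

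Summing (\ref{f2}) shows that $\z^0$ is within $2R\tau$ of $\sum_{j\notin J}\hat b_j\ve_j$. By (\ref{f1}), the vectors $\vu^{v^-}$ and $\vu^v$ are then within $(2R+9)\tau<\delta/2$ of $E(s)$ and $E(s')$. Hence $s^{v^-}=s$ and $s^v=s'$. For an input test we also have $|2x_i-\nu-\zeta_l|<9\tau<1$. As $\nu\in[0,1]$ and $x_i,\zeta_l$ are bits, this forces $\zeta_l=x_i$. The claim follows.

Consequently $H\geq\tau^2\cost(\x)$ for every $\y\in\Y$. If $\cost(\x)\geq\Delta$, then $g(\x,\y)\leq\gamma-2\gamma$.
\end{proof}

\subsection{Reading one bit of a table}

We need a program that checks one entry of a table of $m$ bits. In the general case, a false claim must violate much more than a share $1/m$ of its total weight.

Fix maps $\enc:\{0,1\}^k\to\{0,1\}^K$ and $\dec:\{0,1\}^K\to\{0,1\}^k$ as follows.
\begin{itemize}
\item In the general case, $k\geq2$ is a power of two to be chosen later, and $K=2^k$. The map $\enc$ is the Hadamard code $u\mapsto(\langle u,t\rangle\bmod2)_{t\in\{0,1\}^k}$, whose codewords are at mutual Hamming distance $K/2$. The map $\dec$ returns the message of a nearest codeword, with ties broken in a fixed way.
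\item In the balanced case, $k=K=2$ and both maps are the identity.
\end{itemize}
In both cases,
\begin{equation}\label{dist}
\dec(\sigma)\neq u\ \Longrightarrow\ \sigma\text{ and }\enc(u)\text{ differ in at least }K/4\text{ places}.
\end{equation}
In this subsection and the next, constants may also depend on $k$.

Let $m=k^D=2^r$. An \emph{address} is a word $i\in\{0,1\}^r$, viewed as $D$ digits $(i_1,\ldots,i_D)$ in base $k$. Write $i=(i',i_D)$. A \emph{table} is a map $T$ from addresses to bits, and an \emph{array} is a string $A$ of $K^D$ bits.

We define an array $\Enc T$ and a table $\Dec A$ by recursion on $D$. For $D=0$ both maps are the identity. For $D\geq1$, define tables $T_1,\ldots,T_K$ by $(T_l(i'))_{l}=\enc(T(i',\cdot))$, split $A$ into $K$ equal parts $A_l$, and put
\begin{align*}
\Enc T&:=(\Enc T_1,\ldots,\Enc T_K),\\
(\Dec A)(i',\cdot)&:=\dec\big((\Dec A_1)(i'),\ldots,(\Dec A_K)(i')\big).
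\end{align*}
Every array decodes to some table, so we shall never have to test whether an array is close to a codeword.

Our programs have $R=r+O(1)$ registers. They hold an address $i$, a \emph{claim} bit $c$, a spare bit $c'$, a word $\sigma\in\{0,1\}^K$ and some scratch bits. For an array $A$ of constants or input bits, define a subtree $\Chk(A)$. If $D=0$, it is the single test $c=A$. If $D\geq1$, it does the following.
\begin{enumerate}
\item Guess $\sigma_1,\ldots,\sigma_K$.
\item Compute $c\oplus\dec(\sigma)(i_D)$ in the scratch registers by a fixed circuit, and test that it is $0$.
\item Split into $K$ branches through a complete binary tree of idle instructions.
\item In branch $l$, assign $c:=\sigma_l$ and continue with $\Chk(A_l)$, which uses the digits $i'$.
\end{enumerate}
This subtree has $O(K^D)$ nodes and depth $O(D+1)$.

In the general case its first node has weight $1$, and the children of a node of weight $\omega$ have equal weights with sum $\omega$. Each depth then carries weight at most $1$, so the total weight is $O(D+1)$. We put $\Delta:=4^{-D}$. In the balanced case all weights are $1$, the total weight is $O(m)$, and we put $\Delta:=1$.

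\begin{lemma}\label{check}
Suppose that a run has address $i$ and claim $c$ at the parent of the first node of $\Chk(A)$.

{\rm (a)} If $c=(\Dec A)(i)$, the run can be continued through $\Chk(A)$ at cost $0$.

{\rm (b)} If $A=\Enc T$ and $c\neq T(i)$, every continuation costs at least $\Delta$.
\end{lemma}
\begin{proof}
Both statements are clear for $D=0$, and we use induction. For (a), guess $\sigma_l=(\Dec A_l)(i')$. The test in step (2) then holds, and each $\Chk(A_l)$ is entered with a correct claim.

For (b), first use the weights of the general case. A violation in steps (1) and (2) costs at least $1$. If there is none, then $\dec(\sigma)\neq T(i',\cdot)$. By (\ref{dist}), $\sigma_l\neq T_l(i')$ for at least $K/4$ values of $l$.

Share the weight of each node of step (3) equally among the branches below it, so that each receives $1/K$. Consider a branch with $\sigma_l\neq T_l(i')$. If an instruction on the way to $\Chk(A_l)$ is violated, the branch is charged at least $1/K$. Otherwise $\Chk(A_l)$ is entered with a false claim. Its weights are scaled by $1/K$, so by induction it costs at least $4^{-(D-1)}/K$. The total is at least $(K/4)\cdot4^{-(D-1)}/K=4^{-D}$.

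This argument uses only (\ref{dist}). It therefore shows that some instruction is violated in the balanced case too, and there each violation costs $1$.
\end{proof}

For a fixed table $T$, let $\Load(T)$ denote a guess of $c$ with two children. One child begins $\Chk(\Enc T)$, whose array consists of constants, and the other continues the program. All instructions outside the copies of $\Chk$ will have weight $1$. By Lemma \ref{check}, a run of cost less than $\Delta$ has $c=T(i)$ after $\Load(T)$. This guess can be made at cost $0$, because $\Dec\Enc T=T$ by induction on $D$.

\subsection{A lower bound for all algorithms}

\begin{theorem}\label{thlow}
Assume ETH. Let $w\geq1$, $\kappa\geq3w+10$ and $0<\beta<w/2$. Then no algorithm computes an $\epsilon$-solution of every feasible $(w,\kappa)$-sparse instance, for every rational $\epsilon\in(0,1/2]$, in time $|\P|^{O(\epsilon^{-\beta})}$. In particular, none does so in time $|\P|^{O(1)}\exp(O(\epsilon^{-\beta}))$.

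For balanced instances the same holds with $0<\beta<w/(w+2)$. Both statements remain true if $f=0$, $g$ is quadratic, and there is a point with $\Phi\leq-2\epsilon$.
\end{theorem}
\begin{proof}
With $\alpha$ as in (\ref{alpha}), fix $\beta<\beta'<\alpha$. In the general case choose $k$ so large that
\begin{equation}\label{choosek}
\frac2w+\frac2{\log_2k}<\frac1{\beta'}.
\end{equation}

\emph{Normal form.} Take a formula with $m_0$ clauses of three literals each, repetitions being allowed. Make three copies of each variable, and let the $j$-th literal of every clause use the $j$-th copy. For each variable, add six clauses that exclude the six nonconstant values of its three copies. Repeat clauses until their number is a power $m=k^D=2^r$. Satisfiability is unchanged, and $m=O(m_0)$.

Label the clauses, and also the original variables, by addresses. An assignment is then a triple of tables $(U_1,U_2,U_3)$. There are maps $\pi_j:\{0,1\}^r\to\{0,1\}^r$ and tables $T_j$ such that clause $i$ is false exactly when
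\begin{equation}\label{false}
U_j(\pi_j(i))=T_j(i),\qquad j=1,2,3.
\end{equation}

\emph{The program.} The input $\xi$ consists of three arrays $\xi^1,\xi^2,\xi^3$. From the root, the program splits into three branches through idle instructions. Branch $j$ does the following.
\begin{enumerate}
\item Perform $\Load(T_j)$ and assign $c':=c$.
\item For each step of the decomposition of $\pi_j$ in Theorem \ref{insitu}, perform $\Load(F)$ and copy $c$ into the address register that this step overwrites.
\item Assign $c:=c'$ and finish with $\Chk(\xi^j)$.
\end{enumerate}
Each input bit occurs once. Since $\pi_j$ is computed in place, no word ever holds two addresses, and $R=r+O(1)$.

Suppose that the assignment $(\Dec\xi^j)_j$ makes some clause $i$ false. Put the address $i$ at the root and guess correctly in each $\Load$. Branch $j$ then enters $\Chk(\xi^j)$ with address $\pi_j(i)$ and claim $T_j(i)$. By (\ref{false}) and Lemma \ref{check}(a), $\cost(\xi)=0$.

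Suppose instead that $\xi^j=\Enc U_j$ for a satisfying assignment $(U_j)_j$. A run of cost less than $\Delta$ obeys all instructions outside the copies of $\Chk$. By Lemma \ref{check}(b), it enters each copy with a correct claim. The address $i$ at its root would then satisfy (\ref{false}), which is impossible. So $\cost(\xi)\geq\Delta$.

\emph{The instance.} Apply Lemma \ref{simul}, and take $f=0$ and $\epsilon=\gamma/2$. The instance is constructed in time $m^{O(1)}$, because $K^D=m^{O(1)}$. If the formula is satisfiable, Lemma \ref{simul}(b) gives a point with $\Phi\leq-2\epsilon$. Conversely, if $\Phi(\x)\leq\epsilon$, then $\cost(\bar\x)\neq0$ by Lemma \ref{simul}(a), and so the three arrays of $\bar\x$ decode to a satisfying assignment.

The program contains $O(r)$ copies of $\Chk$. In the general case $W=O(r^2)$ and $\Delta=m^{-2/\log_2k}$. In the balanced case $W=O(rm)$ and $\Delta=1$. Thus (\ref{gamma}) gives, respectively,
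\[\epsilon=\Omega\big(r^{-5}\,m^{-2/w-2/\log_2k}\big)\qquad\text{and}\qquad\epsilon=\Omega\big(r^{-4}\,m^{-2/w-1}\big).\]
By (\ref{choosek}) in the first case, and since $1+2/w<1/\beta'$ in the second, $\epsilon\geq m^{-1/\beta'}$ for large $m$.

Suppose that an algorithm as in the statement exists. Run it on this instance until its time bound expires, decode its output if there is one, and check the resulting assignment. This decides satisfiability in time
\[\exp\big(O(m^{\beta/\beta'}\log m)\big)=2^{o(m_0)},\]
which contradicts Theorem \ref{eth}.
\end{proof}

In this reduction $1/\epsilon$ is polynomial in $m$. Hence ${\rm P}\neq{\rm NP}$ already excludes a running time polynomial in $|\P|$ and $1/\epsilon$, even for balanced quadratic $(1,13)$-sparse instances.

\subsection{An algorithm}

The algorithm passes lists of partial solutions up the clique tree, and keeps only one among those whose value functions are nearly equal. Such trimming is a standard device; see \cite{dc} for its use in marginal MAP inference. The exponent comes from the choice of the grids and of the nodes where we trim. Fix a $(w,\kappa)$-sparse instance and a rational $\epsilon\in(0,1/2]$.

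\subsection*{Blocks}
We select a set $\Gamma$ of nodes containing the root. Deleting the edge above each other node of $\Gamma$ splits the tree into \emph{blocks}, one with top node $t$ for each $t\in\Gamma$. Let $\rho_t$ be the sum of the absolute coefficients of those monomials of $g$ that contain an index variable of $S_t$. For an integer $L$ specified below, we arrange that each block has at most $\kappa L$ nodes and at most $\kappa$ child blocks, and that
\begin{equation}\label{rho}
\sum_{t\in\Gamma}\rho_t\leq\rho:=C_0/L,
\end{equation}
where $C_0$ depends only on $\kappa$.

In the general case take $L=1$ and let $\Gamma$ contain every node. A monomial has at most $\kappa$ variables, each in at most $\kappa$ separators, so (\ref{rho}) holds with $C_0=\kappa^2$.

In the balanced case take $L=\lceil\epsilon^{-w/(w+2)}\rceil$. Repeatedly mark a deepest node whose remaining subtree has at least $L$ nodes, and remove that subtree. At most $N/L$ nodes are marked, and every piece has at most $\kappa L$ nodes. Let $\Gamma$ consist of the root, the marked nodes and their least common ancestors. It has at most $2N/L$ elements besides the root, and is closed under least common ancestors. So the block of $t$ has at most one child block in the subtree of each child of $t$. Finally $\rho_{\rm root}=0$, and $\rho_t=O(1/N)$ because each variable occurs in $O(1)$ monomials. This gives (\ref{rho}).

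\subsection*{Grids and signatures}
Put
\[q_1:=\lceil8\kappa^3/\epsilon\rceil,\qquad q_2:=\big\lceil(8\kappa^3\rho/\epsilon)^{1/2}\big\rceil,\qquad Q:=(q_2+1)^w.\]
Restrict the index variables in $\bigcup_{t\in\Gamma}S_t$ to multiples of $1/q_2$, and all other variables to multiples of $1/q_1$. Let $\Psi(\x)$ be the maximum of $g(\x,\cdot)$ on this grid.

Assign each monomial to one clique containing its variables. For $t\in\Gamma$, let $f_t,g_t$ be the parts of $f,g$ assigned to the whole subtree of $t$. A \emph{partial solution} $\x$ at $t$ gives grid values to the decision variables of that subtree. For each grid value $\vu$ of the index variables in $S_t$, let $\Psi_t(\x;\vu)$ be the maximum of $g_t$ over the grid values of its other index variables. There are at most $Q$ such numbers. The \emph{signature} of $\x$ consists of its values on $S_t$ and of the integers
\[\big\lfloor\Psi_t(\x;\vu)/\theta_t\big\rfloor,\qquad\text{where }\ \theta_t:=\frac\epsilon8\Big(\frac{\rho_t}\rho+\frac1N\Big).\]

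\subsection*{Algorithm}~\\
{\bf Input:} a $(w,\kappa)$-sparse instance and $\epsilon$.\\
{\bf Output:} an $\epsilon$-solution, if the instance is feasible.\\
Step 1: Construct $\Gamma$ and the grids.\\
Step 2: For each $t\in\Gamma$, from the leaves to the root:
\begin{itemize}
\item combine, in all consistent ways, grid values for the decision variables of the block of $t$ with one stored partial solution from each child block;
\item for each signature that occurs, store one combination with the least $f_t$, together with its values $\Psi_t$.
\end{itemize}
Step 3: Among the points stored at the root with $\Psi\leq\epsilon/2$, return one with the least $f$. If there is none, report that $\P$ is infeasible.

\begin{theorem}\label{thup}
On a feasible $(w,\kappa)$-sparse instance, the algorithm returns an $\epsilon$-solution in time
\[|\P|^{O(1)}\exp\big(O(\epsilon^{-\alpha}\log(1/\epsilon))\big),\]
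where $\alpha=w/2$ in general and $\alpha=w/(w+2)$ for balanced instances.
\end{theorem}
\begin{proof}
\emph{Grid error.} Fix $\x$ and a maximizer $\y$ of $g(\x,\cdot)$. Round the coordinates $y_j$ independently to neighbouring grid points $Y_j$, with $\mathbb EY_j=y_j$. On a grid of mesh $1/q$, Taylor's formula gives $|\mathbb EY_j^a-y_j^a|\leq\kappa^2/q^2$ for $a\leq\kappa$. A monomial involves at most $\kappa$ variables, all in $[0,1]$. By independence and (\ref{rho}),
\begin{equation}\label{grid}
0\leq\Phi(\x)-\Psi(\x)\leq\kappa^3\big(q_1^{-2}+\rho\,q_2^{-2}\big)\leq\epsilon/4.
\end{equation}
Also $f$ and $g$ are $\kappa$-Lipschitz on the box for the $\ell_\infty$-distance. Rounding an optimal solution of $\P$ therefore gives a grid point $\hat\x$ with $f(\hat\x)\leq f^*+\epsilon/8$ and $\Psi(\hat\x)\leq\epsilon/8$.

\emph{Trimming error.} By the running intersection property, the subtree of a child block $t'$ shares only the variables of $S_{t'}$ with the rest of the tree. So $\Psi_t$ is obtained by adding the functions $\Psi_{t'}$ of the child blocks to the terms of $g$ assigned to the block of $t$, and maximizing over the index variables of that block outside $S_t$.

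We claim that some partial solution $\x$ stored at $t$ agrees with $\hat\x$ on $S_t$ and satisfies
\[f_t(\x)\leq f_t(\hat\x),\qquad\Psi_t(\x;\vu)\leq\Psi_t(\hat\x;\vu)+\sum_{t'}\theta_{t'}\quad\text{for all }\vu,\]
where $t'$ runs over the nodes of $\Gamma$ in the subtree of $t$, including $t$. By induction, take such partial solutions at the child blocks, and combine them with the values of $\hat\x$ on the block of $t$. This combination is consistent, and satisfies both inequalities without the term $\theta_t$. Replacing it with the stored combination of the same signature preserves its values on $S_t$, does not increase $f_t$, and changes each value of $\Psi_t$ by less than $\theta_t$. The claim follows.

Since $\sum_{t\in\Gamma}\theta_t\leq\epsilon/4$, some point stored at the root has $\Psi\leq\epsilon/2$ and $f\leq f^*+\epsilon/8$. By (\ref{grid}), the output is an $\epsilon$-solution.

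\emph{Running time.} For fixed $\x$, the numbers $\Psi_t(\x;\vu)$ lie in $[-1,1]$ and differ from each other by at most $\rho_t$. So the first integer of a signature has $O(N/\epsilon)$ possible values. Given that one, each other integer has $O(1+\rho_t/\theta_t)=O(1/\epsilon)$ possible values. Including the decision variables in $S_t$, there are at most $N\epsilon^{-O(Q)}$ signatures.

A block has $O(L)$ variables and at most $\kappa$ child blocks. Step 2 therefore uses $N^{\kappa+1}\epsilon^{-O(L+Q)}$ operations in all, on objects of bit length polynomial in $|\P|$. Finally $Q=O(1+(L\epsilon)^{-w/2})$, so $L+Q=O(\epsilon^{-\alpha})$ for both choices of $L$.
\end{proof}

\section{Conclusion}

For sparse semi-infinite programs on boxes, a cost polynomial in the number of variables is attainable at every fixed accuracy. Under ETH and for $\kappa\geq3w+10$, the best dependence on the accuracy is $\exp(\epsilon^{-w/2+o(1)})$, and $\exp(\epsilon^{-w/(w+2)+o(1)})$ for balanced data. Discretization achieves both. Joint+marginal schemes with a measure and a polynomial space fixed in advance do not, even for $w=1$.

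The lower bounds carry over to any larger class of problems, such as the one in \cite{sip}, whereas the algorithm is proved only for boxes. We do not claim that the dimension bounds of Theorem \ref{thjm} are sharp. Our hard instances have branching clique trees and are not convex in $\x$. In particular, the optimal exponent when the clique tree is a path is not determined here.

\end{document}
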